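# Doubly Logarithmic Approximation for Multistage Lot-Sizing with Arbitrary Demands and Constant Ordering Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uncapacitated lot-sizing over $T$ periods on an arbitrary acyclic network of products $N$. Demands are arbitrary, echelon holding costs are nonnegative, lead times are zero, and the ordering costs of products and of product families are constant in time. We give a randomized $O(\log\log r)$ approximation algorithm, where $r\le\min(|N|,T)^2$ is the rank of the demand matrix times the rank of the holding cost matrix. The bound is independent of the depth of the network. Under the Unique Games Conjecture its order is optimal, both without family costs (if holding costs may vary in time) and with constant holding costs (if family costs are allowed).

## 1 Introduction

This paper concerns multistage production planning when demand changes over time. A set $N$ of products forms a directed acyclic network. An arc $(i,j)$ means that a unit of $j$ consumes $m_{ij}>0$ units of $i$. Product $i$ faces external demand $d_i(t)\ge0$ in periods $t=1,\dots,T$. There are no capacities, lead times, backlogs or initial stocks.

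The echelon stock of $i$ counts all units of $i$ in the system, including those built into other products. Carrying one such unit from period $t-1$ into period $t$ costs $h_i(t)\ge0$. As in Roundy [16], ordering costs are given by a collection $\mathcal F$ of *families* $F\subseteq N$, which includes the singletons. A cost $K_F\ge0$ is paid in every period in which some member of $F$ is ordered. We seek a policy of minimum total cost $Z^*$. Products from which no demand can be reached are deleted, so every family must order at least once.

A policy is described by the sets $S_i$ of periods in which the products may be ordered. It is feasible, in particular, if $1\in S_i$ for all $i$. A *route* is a directed path $P=(i_1,\dots,i_k)$ with $k\ge1$, and $m_P$ is the product of its multiplicities. A *window* is an interval $W=[a,b]$ with $2\le a\le b\le T$. The pair $(P,W)$ has weight
$$w(P,W)=m_P\,h_{i_1}(a)\,d_{i_k}(b).$$
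It is *served* if there are $s_j\in S_{i_j}$ with $a\le s_1\le\dots\le s_k\le b$.

The demand $d_{i_k}(b)$ draws $m_Pd_{i_k}(b)$ units of $i_1$ along $P$. These units can avoid being carried into period $a$ only if $(P,[a,b])$ is served. Ordering everything as late as possible avoids the charge for all served pairs at once. The problem is therefore to find a feasible policy that attains
$$Z^*=\min\ \sum_{F}K_F\Big|\bigcup_{i\in F}S_i\Big|+\sum_{(P,W)\text{ not served}}w(P,W).$$

For a vector $x$, let $x(J)$ be the sum of its entries in $J$ and $|x|$ the sum of all entries. Let $y_F(t)\in[0,1]$ be the extent to which family $F$ orders in period $t$. A *cut* of $(P,W)$ is a set $C=\{(F_t,t):t\in W\}$ with $i_{j(t)}\in F_t$, where $j(t)$ is nondecreasing in $t$. If $y$ is the 0-1 vector of a policy that serves $(P,W)$, then $y(C)\ge1$, because the nondecreasing map $t\mapsto s_{j(t)}$ has a fixed point in $W$. This gives the convex relaxation
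$$(P_R)\qquad \min\ G(y)=\sum_FK_F|y_F|+\sum_{P,W}w(P,W)\max_C\,(1-y(C))^+,\qquad 0\le y\le1,\quad |y_F|\ge1.$$

For constant demand, the power-of-two policies of Maxwell and Muckstadt [11] and Roundy [16] come within a few percent of optimal. Teo and Bertsimas [18] explained these bounds by randomized rounding. They apply one order-preserving map to each product separately, and their analysis holds at every feasible point of the relaxation. We ask how well such a map can do when a product's relaxed solution is a whole fractional schedule.

For time-varying demand the problem is NP-hard [1]. Factor 2 is known for assembly systems (Roundy [17], Levi, Roundy and Shmoys [9]), and factor 1.8 for one warehouse with many retailers [10]. For joint replenishment with submodular costs, where there is no network, Bosman and Olver [2] obtained $O(\log\log\min(|N|,T))$, improving on Nagarajan and Shi [14]. See [8] for a recent account. We know of no earlier comparable guarantee for general networks of unbounded depth.

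Regard $d$ and $h$ as product-by-period matrices, and put
$$r=\max\{1,\ \operatorname{rank}(d)\cdot\operatorname{rank}(h)\},\qquad \lambda=\min\{k\ge1:2^{2^k}>r\}.$$
We write $O(\log\log r)$ for $O(\lambda)$. With constant holding costs, a common seasonal pattern gives $r=1$ and arbitrary linear trends give $r\le2$. Likewise $r\le k$ if all demands have period $k$, or if only $k$ products face external demand. We prove the following.

1. A deterministic map, applied to each family separately, rounds any feasible point of $(P_R)$ at a loss of $O(\log\log r)$ (Theorem 4).
2. Although $(P_R)$ may have exponentially many terms, the map yields a randomized $O(\log\log r)$ approximation algorithm (Theorem 5). The ratio is thus always $O(\log\log\min(|N|,T))$, and it is constant for bounded rank.
3. The integrality gap of $(P_R)$ is $\Theta(\log\log r)$. Under the Unique Games Conjecture, approximation within a small multiple of $\log\log r$ is NP-hard (Theorem 8). This holds without family costs, and it holds separately with constant holding costs. A proof of the conjecture appears in the recent preprint [15].
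4. There is a deterministic $2r$ approximation algorithm, which gives factor 2 on every network when $r=1$ (Theorem 9).

The constants in the first two results are large, and we have not tried to reduce them.

## 2 Rounding and lot-sizing problems with time-varying demand

Rounding a fractional schedule delays the material that passes through it. The difficulty is to keep these delays from accumulating along a long route.

### 2.1 Powers of two in the exponent

We first round a vector $x\ge0$ on positions $1,\dots,q$, where $q<2^{2^\lambda}$. Let $\nu(p)$ be the exponent of the largest power of two dividing $p$. Let $\lceil p\rceil_\ell$ and $\lfloor p\rfloor_\ell$ denote $p$ rounded up and down to a multiple of $2^\ell$.

Like [2], we split an interval at its unique point with the largest $\nu$. We then apply $\nu$ to the exponents themselves and use it as a potential.

> **Algorithm A:** Position 1 is an *anchor*. After an anchor $u<q$, the next anchor is the least $v>u$ with $x((u,v])>1/8$, or $q$ if there is none.
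>
> For consecutive anchors $u<v$, let $c$ maximize $\nu$ on $[u,v]$, and let $\tilde x$ be $x$ restricted to $(u,v)$. Put $\ell_0=\nu(c)$. While $\ell_j\ge1$, let $\ell_{j+1}$ be the largest $\ell\in[1,\ell_j)$ with
> $$\nu(\ell)+8\lambda\,\tilde x\big([\lceil u\rceil_\ell,\lceil u\rceil_{\ell_j})\big)>\nu(\ell_j),\tag{1}$$
> or 0 if there is none. Select the points $\lceil u\rceil_{\ell_j}$, which lie in $[u,c]$. Select points of $[c,v]$ by the mirror image of this rule, using $\lfloor v\rfloor_\ell$.
>
> Return the set $Q(x)$ of anchors and selected points.

**Lemma 1.** *(a) $|Q(x)|\le8\lambda(1+8|x|)$.*

*(b) Let $x_1,\dots,x_k\ge0$ and $[a,b]\subseteq[1,q]$. Suppose that $\sum_{t=a}^bx_{j(t)}(t)\ge1/2$ for every nondecreasing map $j:[a,b]\to\{1,\dots,k\}$. Then there are $s_j\in Q(x_j)$ with $a\le s_1\le\dots\le s_k\le b$.*

**Proof:** (a) There are at most $1+8|x|$ pairs of consecutive anchors, and each has $|\tilde x|\le1/8$. Follow $\nu(\ell_j)\in\{0,\dots,\lambda-1\}$ along the positive $\ell_j$.

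Consecutive values differ. Otherwise an integer between $\ell_{j+1}$ and $\ell_j$ would have larger $\nu$ and would satisfy (1). The intervals in (1) for successive steps are disjoint, so the decreases total at most $8\lambda|\tilde x|\le\lambda$. The increases then total at most $2\lambda-1$. Hence there are at most $3\lambda$ positive $\ell_j$ on each side of $c$, and $|Q(x)|\le1+(6\lambda+1)(1+8|x|)$.

(b) A *gap* of $Q(x)$ is an open interval $(g,p)$ between consecutive points. Its $x$-mass is at most $1/8$. Call it *rising* if it lies in a part $[u,c]$, and *falling* otherwise.

A rising gap has $g=\lceil u\rceil_{\ell_{j+1}}$ and $p=\lceil u\rceil_{\ell_j}$ for some $j$. Call $\ell_j$ its *level*. Since $p=\lceil g\rceil_{\ell_j}$, every integer in the gap has smaller $\nu$ than $p$. Moreover,
$$g<\lceil g\rceil_\ell<p\quad\Longrightarrow\quad8\lambda\,x\big([\lceil g\rceil_\ell,p)\big)\le\nu(\ell_j)-\nu(\ell).\tag{2}$$
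Indeed, such an $\ell$ lies strictly between $\ell_{j+1}$ and $\ell_j$. It therefore violates (1), and $\lceil g\rceil_\ell=\lceil u\rceil_\ell$. Falling gaps have the mirror properties.

Put $s_0=a$, and let $s_j$ be the first point of $Q(x_j)$ at or after $s_{j-1}$. Suppose $s_k>b$. The indices with $s_j>s_{j-1}$ give gaps $G_i=(g_i,p_i)$, $i=1,\dots,f$, taken from the sets $Q(x_j)$ in increasing order of $j$, with
$$g_1<a,\qquad g_{i+1}<p_i,\qquad p_f>b.$$
Take a shortest sequence with these properties. If $g_{i+1}\le g_i$ we could delete $G_i$, and if $p_{i+1}\le p_i$ we could delete $G_{i+1}$. Thus $g_i<g_{i+1}<p_i<p_{i+1}$.

A rising $G_i$ forces $\nu(g_{i+1})<\nu(p_i)$, while a falling $G_{i+1}$ forces the reverse. So for some $e\ge0$ the gaps $G_1,\dots,G_e$ are falling and the rest are rising.

Partition $(g_1,p_f)$ into consecutive pieces, one inside each gap. Use $(g_i,g_{i+1}]$ for $i<e$, all of $G_e$, and $[p_{i-1},p_i)$ for $i>e$. If $e=0$, the first piece is all of $G_1$. Measure each piece with the vector $x_j$ to which its gap belongs.

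Let $l_i$ be the level of $G_i$. For $i\ge e+2$ we have $p_{i-1}=\lceil g_{i-1}\rceil_{l_{i-1}}=\lceil g_i\rceil_{l_{i-1}}$. By (2), piece $i$ has mass at most $(\nu(l_i)-\nu(l_{i-1}))/(8\lambda)$. These bounds telescope to less than $1/8$. By symmetry the pieces with $i<e$ also total less than $1/8$. At most two pieces remain, each of mass at most $1/8$.

The partition thus defines a nondecreasing $j(t)$ on $[a,b]$ whose sum is below $1/2$, a contradiction. ∎

### 2.2 A calendar for instances of low rank

We next organize the horizon so that Algorithm A is needed on only $r$ positions at a time. For a set $X$ of periods, let $w^{ij}(X)$ be the sum of $h_i(a)d_j(b)$ over the windows $[a,b]\subseteq X$. A subinterval $J$ of an interval $I$ is *dominant* if $w^{ij}(J)>w^{ij}(I\setminus J)$ for some products $i,j$.

**Lemma 2.** *For every interval $I$, one can find in polynomial time a set $D(I)\subseteq I$, with $1\le|D(I)|\le r$, that meets all dominant subintervals of $I$.*

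**Proof:** Let $J_1,\dots,J_k$ be disjoint dominant subintervals, witnessed by functions $w_1,\dots,w_k$ of the form $w^{ij}$. Then
$$w_p(J_p)>w_p(I\setminus J_p)\ge\sum_{p'\ne p}w_p(J_{p'}).$$
The nonnegative matrix $(w_p(J_{p'}))$ is strictly diagonally dominant, so the $w_p$ are linearly independent. The functions $w^{ij}$ span a space of dimension at most $r$, and hence $k\le r$.

The greedy algorithm meets a collection of intervals using as many points as the largest number of disjoint members. If the collection is empty, take any one point of $I$. ∎

The *calendar* is the tree with root $[1,T]$ in which the children of $I$ are the maximal intervals of $I\setminus D(I)$. We call the points of $D(I)$ the *dates* of $I$. The tree has at most $T$ nodes, and no child is dominant in its parent. Each window $W$ has a unique node $I(W)$ that contains $W$ and has a date in $W$.

Let $x\ge0$ be a vector on $[1,T]$. A node $I$ is *thin* for $x$ if $x(I\setminus J)<1/2$ for some child $J$. It is *active* for $x$ if $x(I)\ge1/2$ and none of its proper ancestors is thin. Ancestors of active nodes are active. For $z\in D(I)$, let $B_z$ consist of $z$ and the children of $I$ adjacent to $z$, and put
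$$x^I(z)=\min\{1/2,\ x(B_z)\}.$$

Given $y$, call $(P,W)$ *starved* if $y_F(W)<1/2$ for some family $F$ that meets $P$.

**Lemma 3.** *(a) At most $4|x|$ nodes are active for $x$, and at most $2|x|-1$ if $x$ is a nonzero 0-1 vector. Also $\sum_{I\text{ active}}|x^I|\le6|x|$.*

*(b) Consider the pairs $(P,W)$ that are not starved, but for which $I(W)$ is inactive for some $y_F$ with $F$ meeting $P$. Their total weight is at most that of the starved pairs.*

**Proof:** (a) To an active node $I$ with no active child assign the set $I$. To one with a single active child $J$ assign $I\setminus J$; such a node is not thin. These sets are disjoint. Each has mass at least $1/2$, and at least 1 in the 0-1 case. A tree has fewer branching nodes than leaves, which gives both counts.

A child $J$ of $I$ is adjacent to at most two dates, so it contributes at most $\min\{1,2x(J)\}$ to $|x^I|$. Active children thus contribute at most $4|x|$ in all. The dates and the inactive children of active nodes are pairwise disjoint, and they contribute at most $2|x|$.

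(b) Fix $P$. Take the maximal nodes $I$ that are thin for some $y_F$ with $F$ meeting $P$. They are disjoint. For each, fix such an $F$ and a child $J$ with $y_F(I\setminus J)<1/2$. All windows inside $I\setminus J$ are starved for $P$.

Let $(P,W)$ be as in the statement. It is not starved, so $I(W)$ can be inactive only because of a thin proper ancestor. Hence $W$ lies inside a child of one of the maximal nodes $I$, and this child must be $J$.

Since $J$ is not dominant, the windows inside $J$ weigh no more for $P$ than those inside $I\setminus J$. Now sum over $I$ and $P$. ∎

### 2.3 Rounding an arbitrary fractional solution

> **Algorithm B:** For each family $F$ and each node $I$ active for $y_F$, apply Algorithm A to $y_F^I$. The positions are the dates of $I$ in increasing order. Let $S_F$ consist of period 1 and all the dates returned. Give product $i$ the order set $S_i=\bigcap_{F\ni i}S_F$.

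Call a pair *deficient* if it has a cut with $y(C)<1/2$. Starved pairs are deficient. Let $\mathcal U(y)$ be the set of pairs that are starved or are not served by the policy of Algorithm B.

**Theorem 4.** *For any $y$ with $0\le y\le1$, Algorithm B returns a feasible policy such that*

*(i) each family $F$ orders at most $1+416\lambda|y_F|$ times, and*

*(ii) deficient pairs carry at least half of the weight of $\mathcal U(y)$.*

*If $y$ is feasible for $(P_R)$, the policy costs at most $417\lambda\,G(y)$.*

**Proof:** Family $F$ orders only in $S_F$. Lemmas 1(a) and 3(a) give $|S_F|\le1+8\lambda(4+48)|y_F|$, which is (i).

Suppose that $(P,W)$ is not deficient and that $I=I(W)$ is active for every family meeting $P$. We claim that the pair is served. Replace each product of $P$ by the list of its families, repeated $T$ times. This gives a sequence $F_1,F_2,\dots$, and we apply Lemma 1(b) to the vectors $y^I_{F_j}$ on the positions $D(I)\cap W$.

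To check the hypothesis, suppose a nondecreasing $j(z)$ has $\sum_zy^I_{F_{j(z)}}(z)<1/2$. Then no term is truncated. Attach each $t\in W$ to the last date of $D(I)\cap W$ at or before $t$, or to the first such date if there is none. The periods attached to $z$ lie in $B_z$. Assigning them the family $F_{j(z)}$ gives a cut of value below $1/2$, a contradiction.

The lemma therefore gives nondecreasing periods $s_j\in S_{F_j}\cap W$. They increase fewer than $T$ times. So for each product $i$ they are constant on one full repetition of its list, and that period belongs to $S_i$. This proves the claim.

The nondeficient pairs of $\mathcal U(y)$ are thus among those in Lemma 3(b). They weigh no more than the starved pairs, which proves (ii).

Finally, the holding cost is at most $w(\mathcal U(y))$. By (ii) this is at most four times the second sum in $G(y)$. If $|y_F|\ge1$ for all $F$, the ordering cost is at most $417\lambda$ times the first sum. ∎

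## 3 An approximation algorithm for general networks

Since Theorem 4 holds at every point, we do not need to solve $(P_R)$, or even to evaluate $G$. When rounding gives an expensive policy, that policy reveals a direction in which to move. This is the round-or-cut idea [3], which we combine with the classical analysis of the relaxation method [13].

Let $K=\sum_FK_F$ and $\kappa=|\mathcal F|T$. Ordering everything in every period shows that $K\le Z^*\le TK$. We may assume $K>0$.

> **Algorithm C:** For each $Z=K,2K,4K,\dots,2^{\lceil\log_2T\rceil}K$, start at $y=0$ and repeat the following $128\kappa^2$ times.
>
> 1. If $\sum_FK_F|y_F|>2Z$, subtract $K_F/(8\kappa Z)$ from every $y_F(t)$.
> 2. Otherwise run Algorithm B and record its policy. If $w(\mathcal U(y))>8Z$, draw a pair from $\mathcal U(y)$ with probability proportional to its weight, and find its minimum cut $C$. If $y(C)<1/2$, add $1/(8\kappa)$ to each coordinate in $C$.
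> 3. Truncate all coordinates to $[0,1]$.
>
> Return the cheapest recorded policy.

**Theorem 5.** *For every instance of the model of Section 1, Algorithm C runs in expected polynomial time. With probability at least $1/2$ it returns a policy of cost at most $1682\lambda Z^*$.*

**Proof:** Fix a window $[a,b]$. Give each route the state $(i,s)$. Here $i$ is its last product, and $s\le b$ is the earliest period in which a nondecreasing sequence of orders along the route, starting at or after $a$, can end. Put $s=\infty$ if there is no such sequence or if the pair is starved.

The state of an extended route depends only on the old state and the new product. Dynamic programming in topological order therefore computes the total of $m_Ph_{i_1}(a)$ in each state. This gives $w(\mathcal U(y))$, and tracing back at random gives the required sample. A minimum cut is found by dynamic programming over periods and positions on the route. All iterates for a given $Z$ have a common denominator of polynomial length.

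Now take $Z$ with $Z^*\le Z\le2Z^*$, and let $y^*$ be the vector of an optimal policy. Call an iteration *successful* if it reaches step 2 with $w(\mathcal U(y))\le8Z$. By Theorem 4, its policy costs at most
$$K+832\lambda Z+8Z\le1682\lambda Z^*.$$

Any other iteration adds $g/(8\kappa)$ to $y$, for some $g$ with $\|g\|^2\le\kappa$. In step 1 we have $g\cdot(y-y^*)<-1$. In step 2, $y^*(C)\ge1$ whenever the optimal policy serves the sampled pair, so
$$g\cdot(y-y^*)\le-\tfrac12\,\mathbf 1[\text{the pair is deficient}]+\mathbf 1[\text{the optimum does not serve it}].$$
The first event has probability at least $1/2$ by Theorem 4(ii). The second has probability at most $Z^*/(8Z)\le1/8$. In both steps, then, $E[g\cdot(y-y^*)]\le-1/8$.

Truncation does not increase $\|y-y^*\|^2$. Each unsuccessful iteration therefore decreases this quantity in expectation by at least
$$\frac1{32\kappa}-\frac1{64\kappa}=\frac1{64\kappa}.$$
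It starts at no more than $\kappa$. The expected number of iterations before the first success is thus at most $64\kappa^2$, and Markov's inequality completes the proof. ∎

Independent repetitions make the failure probability exponentially small.

## 4 A matching lower bound

We first construct fractional schedules that cannot be rounded cheaply, and then place them on a unique game. Passing from a relaxation gap to hardness in this way follows Kumar et al. [7]. Here the construction must also respect the fact that every path of the network is a route.

Fix an integer $n\ge1$ and put
$$\Lambda=6n,\qquad L=2^\Lambda,\qquad U=2n\Lambda\,3^L,\qquad T=3U.$$
Note that $\log_2\log_2T\le6n+1$.

### 4.1 Schedules that are hard to round

A *block* is a dyadic subinterval $B=[\ell_1,\ell_3)$ of $\{0,\dots,L-1\}$. If $|B|\ge2$, its halves are $B^-=[\ell_1,\ell_2)$ and $B^+=[\ell_2,\ell_3)$.

For $1\le u\le U$ and $0\le\ell<L$, define a *staircase* $Y=Y_{u,\ell}$ with *base* $u$. Put $Y(t)=-\infty$ for $t<u$ and $Y(t)=+\infty$ for $t\ge u+3^{\ell+1}$. In between, $Y(t)$ is the number of blocks $B$ with $\ell\in B^+$ and $u+3^{\ell_2}\le t$. The finite values lie in $[0,\Lambda]$. One may think of $Y/n$ as a cumulative fractional schedule. Let $\mathcal Y$ be the set of staircases.

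For $2\le a\le T$, let $E_a(t)$ be 0 for $t<a$ and $+\infty$ for $t\ge a$. A *chain* is a sequence of pointwise inequalities
$$E_a\ge Y_1+c_1\ge\dots\ge Y_k+c_k,\qquad k\ge0,$$
where the staircases have strictly increasing bases and the $c_i$ are integers in $[-\Lambda,\Lambda]$. Let $H$ denote its last function.

Suppose each staircase has an order set $S_Y\subseteq[1,T]$. Put $s_0=a$, and let $s_i$ be the first element of $S_{Y_i}$ at or after $s_{i-1}$, or $\infty$ if there is none. The chain *arrives* at $s_k$. It is *late* if $H(b)\ge2n$ for some period $b\le T$ with $b<s_k$. A late chain has $k\ge1$ and $a\le b$.

**Lemma 6.** *If the average of $|S_Y|$ over $\mathcal Y$ is less than $n$, then some chain is late.*

**Proof:** Suppose none is late. For $1\le u\le2U$ and a block $B=[\ell_1,\ell_3)$, let $\phi(u,B)$ be the maximum of $H(u)$ over the chains that

- have all bases less than $u$,
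- arrive after $u+2\cdot3^{\ell_1}$, and
- satisfy $H(u+3^{\ell_3})=\infty$.

The chain with $k=0$ and $a=u+3^{\ell_3}$ qualifies. Hence $0\le\phi\le2n-1$.

Let $u\le U$ and $|B|\ge2$, and put $u'=u+3^{\ell_2}$. Since $u+2\cdot3^{\ell_2}\ge u'+2\cdot3^{\ell_1}$, the definition gives
$$\phi(u,B^-)\le\phi(u,B),\qquad\phi(u,B^+)\le\phi(u,B),\qquad\phi(u,B^+)\le\phi(u',B).\tag{3}$$

For $\ell\in B^+$, say that $Y=Y_{u,\ell}$ *skips* $B$ if $S_Y$ misses the interval $(u+2\cdot3^{\ell_1},\,u+2\cdot3^{\ell_2}]$. In that case
$$\phi(u',B)\ge\phi(u,B^-)+1.\tag{4}$$
To see this, take a chain attaining $z=\phi(u,B^-)$, and append $Y+c$ with $c=z+1-Y(u')\in[-\Lambda,\Lambda]$. The function $Y+c$ is $-\infty$ before $u$. It is at most $z\le H$ on $[u,u')$, because $Y$ steps up at $u'$. From $u'$ on we have $H=\infty$. So the result is a chain. Its bases are less than $u'$, it arrives after $u+2\cdot3^{\ell_2}$, and its last function is infinite from $u+3^{\ell_3}$ on. This proves (4).

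By (3) and (4), the indicator of a skip is at most
$$[\phi(u',B)-\phi(u,B^+)]+[\phi(u,B)-\phi(u,B^-)].$$
Let $\bar\phi(B)$ be the average of $\phi(u,B)$ over $u\le U$. Replacing $u$ by $u'$ changes this average by at most $2n3^L/U=1/\Lambda$. A uniformly random $\ell$ lies in $B^+$ with probability $|B|/(2L)$, and these probabilities sum to $\Lambda/2$. The expected number of blocks skipped by a random staircase is therefore at most
$$\sum_{|B|\ge2}\frac{|B|}{2L}\Big(2\bar\phi(B)-\bar\phi(B^-)-\bar\phi(B^+)+\frac1\Lambda\Big)\le\bar\phi([0,L))+\frac12<2n,$$
because the sum telescopes.

For fixed $\ell$, the blocks with $\ell\in B^+$ have disjoint left halves, so the intervals tested are disjoint. The average of $|S_Y|$ thus exceeds $\Lambda/2-2n=n$, a contradiction. ∎

### 4.2 A random walk on a unique game

A unique game is a bipartite graph on $V_0\cup V$ with a permutation $\pi_{v_0v}$ of $\{1,\dots,R\}$ on each edge. A labeling $\sigma$ satisfies the edge if $\pi_{v_0v}(\sigma(v_0))=\sigma(v)$. The *value* is the largest fraction of edges that a labeling satisfies. The Unique Games Conjecture [5] states that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$. Random vertices are always drawn in proportion to degree.

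Let $\Omega$ be the cyclic group $\frac1U\mathbb Z/n\mathbb Z$. Let $\mu$ be the distribution of $(v,\omega)\in X=V\times\Omega^R$, with $v$ random and $\omega$ uniform. For an integer $e$, an *$e$-step* from $(v,\omega)$ picks a random neighbor $v_0$ of $v$ and a random neighbor $v'$ of $v_0$. It then moves to $(v',\omega')$, where
$$\omega'(\pi_{v_0v'}(j))=\omega(\pi_{v_0v}(j))-e+\xi_j,$$
and the $\xi_j$ are independent and uniform on $\{0,1/U\}$. This step preserves $\mu$. Write $p_e(x,x')$ for its transition probabilities.

The *influence* of a coordinate on a function is the expected variance of the function when only that coordinate varies. We use the two-function case of Mossel [12, Theorem 1.14]:

> Let $(\zeta,\zeta')$ consist of $R$ independent copies of a fixed pair of finitely valued random variables with maximal correlation $\rho<1$. For each $\delta>0$ there are $\tau,\Gamma>0$, independent of $R$, such that $E[f(\zeta)g(\zeta')]\ge\Gamma$ for all $[0,1]$-valued $f,g$ with means at least $\delta$ and all influences at most $\tau$.

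**Lemma 7.** *For each $\delta>0$ there is a $\delta'\in(0,\delta]$, depending only on $\delta$ and $n$, with the following property. Let the game have value at most $\delta'$. Let $f,g:X\to[0,1]$ satisfy $Ef\ge\delta$, and $E_\omega g(v,\omega)\ge\delta$ whenever $f(v,\cdot)\not\equiv0$. If $x\sim\mu$ and $x'$ is an $e$-step from $x$, then $E[f(x)g(x')]\ge\delta'$.*

**Proof:** We use the decoding argument of [6]. Let $f_{v_0}(\zeta)$ be the average of $f(v,\zeta\circ\pi_{v_0v}^{-1})$ over the neighbors $v$ of $v_0$. Define $g_{v_0}$ in the same way. Then
$$E[f(x)g(x')]=E_{v_0}E_{\zeta,\xi}\big[f_{v_0}(\zeta)\,g_{v_0}(\zeta-e+\xi)\big].$$
At least a $\delta/2$ fraction of the $v_0$ have $Ef_{v_0}\ge\delta/2$, and these also have $Eg_{v_0}\ge\delta^2/2$.

The shift $e$ can be absorbed into $g_{v_0}$. Averaging over $\xi$ multiplies a character that depends on $k$ coordinates by a number of modulus at most $\rho^k$, where $\rho=\cos(\pi/|\Omega|)<1$. In particular, Mossel's theorem applies. Take its $\tau$ and $\Gamma$ for the mean $\delta^2/2$.

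Let the operator $\mathcal N$ resample each coordinate with probability $\beta$. By Parseval's identity, applying $\mathcal N$ to both functions changes the inner expectation by at most $\sup_k\rho^k(1-(1-\beta)^{2k})$. Choose $\beta>0$ so that this is at most $\Gamma/2$. For any $[0,1]$-valued $\psi$, the influences of $\mathcal N\psi$ sum to at most $\sup_kk(1-\beta)^{2k}\le1/\beta$.

Suppose that for a $\delta/8$ fraction of the $v_0$, some coordinate $j$ has influence above $\tau$ on $\mathcal Nf_{v_0}$. Label such a $v_0$ by $j$. By convexity, for at least a $\tau/2$ fraction of its neighbors $v$, the coordinate $\pi_{v_0v}(j)$ has influence at least $\tau/2$ on $\mathcal Nf(v,\cdot)$. Each $v$ has at most $2/(\beta\tau)$ coordinates of such influence; label it by a random one. This shows that the value is at least $\delta\beta\tau^2/32$. The same argument applies to $g$.

If the value is smaller, then a $\delta/4$ fraction of the $v_0$ have large means and small influences. Each contributes at least $\Gamma/2$. We may take $\delta'=\min\{\delta\beta\tau^2/33,\ \delta\Gamma/8\}$. ∎

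### 4.3 The reduction

**Theorem 8.** *Assume the Unique Games Conjecture. For every integer $n>40$, with $T_n=2^{2^{6n+1}}$, it is NP-hard to approximate $Z^*$ within $n/40$ on each of the following classes:*

*(a) instances with only singleton families, at most $T_n$ periods, and holding costs that may vary in time;*

*(b) instances with family costs, constant holding costs, and a demand matrix of rank at most $T_n$.*

In both classes $r\le T_n^2$, so the order of the ratio in Theorem 5 is optimal.

**Proof:** (a) Let $M$ be a large integer, chosen below. There are three kinds of products:

- a *source* $a$ for each $2\le a\le T$, with holding cost $M$ for carrying stock into period $a$;
- a *sink* $b$ for each $b\le T$, with unit demand in period $b$;
- a product $(Y,x)$ for each $Y\in\mathcal Y$ and $x\in X$, with ordering cost $\mu(x)/|\mathcal Y|$.

All other costs and demands are zero. For each integer $e$ with $|e|\le2\Lambda$, add the following arcs, with label $e$.

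| Arc | Condition | Multiplicity |
|---|---|---|
| $a\to(Y,x)$ | $Y+e\le E_a$ | $M^{2e}\mu(x)$ |
| $(Y,x)\to(Y',x')$ | $Y'+e\le Y$, and $Y'$ has the larger base | $M^{2e}p_e(x,x')$ |
| $(Y,x)\to b$ | $Y(b)-e\ge2n$ | $M^{2e}$ |

Arcs of multiplicity zero are omitted. The network is acyclic. Parallel arcs can be merged by adding their multiplicities, but we keep them apart in the analysis.

Only routes from a source $a$ to a sink $b\ge a$ have positive weight, and only with the window $[a,b]$. The *pattern* of such a route lists $a$, $b$, its staircases $Y_1,\dots,Y_k$, and its labels $e_0,\dots,e_k$. Here $k\le U$, so the number $\Pi$ of possible patterns depends only on $n$. The *excess* of the pattern is $s=\sum e_i\le2\Lambda(U+1)$.

Within a pattern, the route through $x_1,\dots,x_k$ has weight $M^{2s+1}$ times the probability of this sequence, under the walk that starts from $\mu$ and takes steps $e_1,\dots,e_{k-1}$. Patterns of negative excess therefore weigh at most $\Pi/M$ in all.

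*Games of value at least $1-\eta$.* Let $\sigma$ be an optimal labeling. We use shifted thresholds, as in [10]. Product $(Y,(v,\omega))$ orders in period 1 and in the periods
$$\min\{t:Y(t)\ge\theta\},\qquad\theta\equiv\omega(\sigma(v))\pmod n.$$
All $\theta\le0$ give the same period, as do all $\theta>\Lambda$, and six values lie in between. The total ordering cost is thus at most 9. Sources and sinks order in every period.

Take a pattern with $s\ge0$, and put $c_i=e_0+\dots+e_{i-1}$. Then
$$E_a\ge Y_1+c_1\ge\dots\ge Y_k+c_k,\qquad Y_k(b)+c_k\ge2n.$$
With probability at least $1-2U\eta$, the walk $x_i=(v_i,\omega_i)$ uses only satisfied edges. In that case $\omega_i(\sigma(v_i))+c_i$ increases by 0 or $1/U$ at each step, modulo $n$. These residues have representatives $0<\theta_1\le\dots\le\theta_k\le n+1$.

The periods $\min\{t:Y_i(t)+c_i\ge\theta_i\}$ are order periods of the successive products. They are nondecreasing and lie in $[a,b]$, so the route is served. Hence
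$$Z^*\le9+\Pi/M+2U\eta\,\Pi M^{4\Lambda(U+1)+1}.\tag{5}$$

*Games of small value.* Put $\delta_1=2^{-T|\mathcal Y|-T-2}$, let $\delta_{i+1}=\delta_i'$ as in Lemma 7, and let $\gamma=\delta_U$. This number depends only on $n$. Suppose that the value is at most $\gamma$ and that a policy has ordering cost at most $n/4$.

Fix $Y$ and $v$. For at least half of the $\omega$, the order set of $(Y,(v,\omega))$ has at most twice the average size over $\omega$. Some set $S_{Y,v}$ of at most that size therefore occurs for a fraction at least $2^{-T-1}$ of the $\omega$.

The mean of $|S_{Y,v}|$ is at most $n/2$. So for at least half of the $v$, its average over $Y$ is below $n$. Among these $v$, a set $V^*$ of measure at least $2^{-T|\mathcal Y|-1}$ shares one vector $(S_Y)_{Y\in\mathcal Y}$.

Lemma 6 gives a late chain for this vector, with a period $b$. The labels
$$e_0=c_1,\qquad e_i=c_{i+1}-c_i\quad(1\le i<k),\qquad e_k=-c_k$$
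turn it into a pattern of excess 0.

Let $g_i$ be the indicator of those $x=(v,\omega)$ with $v\in V^*$ for which $(Y_i,x)$ has order set $S_{Y_i}$. Let $f_i(x)$ be the probability that $g_1(x_1)=\dots=g_i(x_i)=1$, given $x_i=x$. Then $Ef_1\ge\delta_1$, and $f_i$ vanishes for $v\notin V^*$. By the Markov property, $Ef_{i+1}=E[f_i(x_i)g_{i+1}(x_{i+1})]$. Lemma 7 now gives $Ef_k\ge\gamma$ by induction.

A route with all $g_i(x_i)=1$ is not served, because the chain is late. The holding cost is therefore at least $\gamma M$.

Choose $M\ge\max\{2\Pi,n/\gamma\}$. Then choose $\eta\le\gamma$ so small that (5) is at most 10. The two cases give $Z^*\le10$ and $Z^*>n/4$. For fixed $n$ the construction takes polynomial time.

(b) Keep only the routes whose patterns have excess 0. There are polynomially many, and they weigh at most $\Pi M$ in all. Replace each by its own serial line, made of copies of its products $(Y_i,x_i)$, with unit multiplicities. The copies of $(Y,x)$ form a family with cost $\mu(x)/|\mathcal Y|$, and there are no other ordering costs. The first product of each line has echelon holding cost 1, and the others have 0.

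Put $\Delta=2\Pi M+1$, and move period $t$ to $\chi(t)=1+\Delta^{T-1}-\Delta^{T-t}$. If a route had window $[a,b]$ and weight $w$, the last product of its line receives demand $w/(\chi(a)-\chi(a-1))$ in period $\chi(b)$. The demand matrix has at most $T$ nonzero columns. Postponing every order to the next period of the form $\chi(t)$ does not increase the cost, so we may assume that only these periods are used.

A line whose window is served has holding cost at most $w/(\Delta-1)$. Any other line has holding cost between $w$ and $w\Delta^T$. The lower bound in (a) used only a pattern of excess 0, so it applies to the order sets of the families. The upper bound becomes $9+1/2+2U\eta\,\Pi M\Delta^T$, which is at most 10 for small $\eta$. ∎

**The integrality gap.** No conjecture is needed for the gap of $(P_R)$. In construction (a), let $X$ be a single point, with $\mu=p_e=1$, and take $M\ge\max\{\Pi,n\}$. By Lemma 6, every policy costs at least $n$.

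Let $y_Y$ be the average of the threshold schedules above over all residues in $\Omega$, and let sources and sinks always order. For a pattern of nonnegative excess, giving $Y_i$ the residue $\omega-c_i$ serves the route for every $\omega\in\Omega$. Averaging shows that all its cuts have value at least 1. Thus $G(y)\le10$. Together with Theorem 4, this shows that the worst gap over instances with parameter at most $r$ is $\Theta(\log\log r)$.

## 5 Extensions

1. **Restricted ordering periods.** Suppose that orders may be placed only in a prescribed set of periods containing period 1. This generalizes the fixed base period of [18]. Move each demand back to the last permitted period, and add up the holding costs between consecutive permitted periods. Both operations are linear, so $r$ does not increase. The cost of every policy falls by the same nonnegative constant. Theorem 5 therefore holds for this problem too.

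2. **A small constant for small rank.** The calendar can also be used without Algorithm A.

> **Algorithm D:** For each node $I$ of the calendar, find a set $N_I\subseteq N$ that minimizes
> $$|D(I)|\sum_{F:\,F\cap N_I\ne\emptyset}K_F+\sum_{P\not\subseteq N_I}\ \sum_{W:\,I(W)=I}w(P,W).$$
> Order the products of $N_I$ on all dates of $I$, and order every product in period 1.

**Theorem 9.** *For the model of Section 1, Algorithm D is a deterministic polynomial time $2r$ approximation algorithm.*

**Proof:** Each objective is submodular in $N_I$ and can be evaluated by dynamic programming over the network. It can therefore be minimized in polynomial time [4]. A pair with $P\subseteq N_{I(W)}$ is served. Hence the policy costs at most $K$ plus the sum of the minima.

Let $y^*$ be the vector of an optimal policy. We bound the minima using the sets $N_I=\{i:I\text{ is active for }y^*_{\{i\}}\}$. Increasing a vector keeps active nodes active. So $F$ meets $N_I$ only if $I$ is active for $y_F^*$. By Lemma 3(a), and including period 1, family $F$ pays for at most $1+r(2|y^*_F|-1)\le2r|y^*_F|$ orders.

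By Lemma 3(b), the pairs with $P\not\subseteq N_{I(W)}$ weigh at most twice as much as the starved pairs. The optimal policy serves no starved pair, so this is at most twice its holding cost. ∎

Two questions remain open. Theorem 8 does not cover instances that have both constant holding costs and no family costs, and a ratio below $\log\log r$ may be possible there. Theorem 5 covers all family costs, but not general submodular ordering costs.

## References

1. E. Arkin, D. Joneja and R. Roundy. Computational complexity of uncapacitated multi-echelon production planning problems, *Operations Research Letters*, 8, 61-66, 1989.
2. T. Bosman and N. Olver. Improved approximation algorithms for inventory problems, *Proc. 21st IPCO Conference*, 2020. arXiv:1912.00101.
3. R. Carr, L. Fleischer, V. Leung and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems, *Proc. 11th ACM-SIAM SODA*, 106-115, 2000.
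4. M. Grötschel, L. Lovász and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization, *Combinatorica*, 1, 169-197, 1981.
5. S. Khot. On the power of unique 2-prover 1-round games, *Proc. 34th ACM STOC*, 767-775, 2002.
6. S. Khot, G. Kindler, E. Mossel and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?, *SIAM Journal on Computing*, 37, 319-357, 2007.
7. A. Kumar, R. Manokaran, M. Tulsiani and N. Vishnoi. On LP-based approximability for strict CSPs, *Proc. 22nd ACM-SIAM SODA*, 2011.
8. R. Levi, G. Perakis and E. Zhang. Approximation algorithms for inventory problems with decomposable submodular ordering costs, arXiv:2607.21858, 2026.
9. R. Levi, R. Roundy and D. Shmoys. Primal-dual algorithms for deterministic inventory problems, *Mathematics of Operations Research*, 31, 267-284, 2006.
10. R. Levi, R. Roundy, D. Shmoys and M. Sviridenko. A constant approximation algorithm for the one-warehouse multiretailer problem, *Management Science*, 54, 763-776, 2008.
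11. W.L. Maxwell and J.A. Muckstadt. Establishing consistent and realistic reorder intervals in production-distribution systems, *Operations Research*, 33, 1316-1341, 1985.
12. E. Mossel. Gaussian bounds for noise correlation of functions, *Geometric and Functional Analysis*, 19, 1713-1756, 2010. arXiv:math/0703683.
13. T. Motzkin and I. Schoenberg. The relaxation method for linear inequalities, *Canadian Journal of Mathematics*, 6, 393-404, 1954.
14. V. Nagarajan and C. Shi. Approximation algorithms for inventory problems with submodular or routing costs, *Mathematical Programming*, 160, 225-244, 2016.
15. OpenAI. The Unique Games Theorem, Preprint, github.com/openai/math, September 2026.
16. R.O. Roundy. A 98%-effective lot-sizing rule for a multi-product, multi-stage production/inventory system, *Mathematics of Operations Research*, 11, 699-727, 1986.
17. R.O. Roundy. Efficient, effective lot sizing for multistage production systems, *Operations Research*, 41, 371-385, 1993.
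18. C.-P. Teo and D. Bertsimas. Improved randomized approximation algorithms for lot-sizing problems, *Proc. 5th IPCO Conference*, 1996. Journal version: Multistage lot sizing problems via randomized rounding, *Operations Research*, 49, 599-608, 2001.
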